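\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propn}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\pci}{C^{\aleph_0}I}
\newcommand{\cin}{\mathcal{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\flip}{\leadsto}
\newcommand{\seq}{\hookrightarrow}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\FF}{\mathbf{F}}

\title{Unconfined reasoning about multi-set preferences using CI-nets:\\ tight bounds in the number of goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Diller and Hunter extended CI-nets to multi-sets. They reduced reasoning that is confined to a given multi-set $M$ to reasoning about a CI-net with one good for each element of $M$. How to choose $M$, and how hard unconfined reasoning is, were left open.

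We give a reduction whose size depends only on the bit length of $M$, and an explicit $M$ that makes it complete for dominance in every finite net. For each fixed number $d\ge4$ of goods, the worst-case multiplicity needed is $F_{d-1}(\Theta(n))$, where $n$ bounds the constants of the net and of the query and $F_k$ is the $k$th fast-growing function. Dominance is then $\FF_{d-1}$-complete, even for satisfiable nets. With at most three goods, and the dominated multi-set in unary, it reduces to CI-nets in polynomial time. Satisfiability is undecidable with four goods and decidable with two. Its decidability with three goods remains open.
\end{abstract}

\section{Introduction}

CI-nets \cite{BEL} describe monotonic preferences over sets of goods by ceteris paribus statements, in the tradition of CP-nets \cite{CP}. The $\pci$-nets of Diller and Hunter \cite{DH} do the same for multi-sets with unbounded multiplicities. In both languages one outcome dominates another when a sequence of worsening flips leads from the first to the second.

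The main result of \cite{DH} concerns \emph{confined} reasoning, where all flips must stay inside a multi-set $M$. It reduces this to reasoning about a CI-net with $|M|$ goods. Every true dominance statement is found for some $M$, but no general way of choosing $M$ is given, so the reduction does not decide dominance. Finding $M$, and the complexity of reasoning, are listed there as open questions.

We strengthen the reduction in two ways. First, we make the CI-net exponentially smaller (Theorem~\ref{th:log}). Second, we compute a sufficient $M$ from any finite net and any query (Theorem~\ref{th:upper}), so that the reduction covers unconfined dominance. For every fixed number $d\ge3$ of goods, our $M$ is optimal in the worst case up to a constant factor in the argument of the bounding function (Theorem~\ref{th:mu}).

This leads to an exact classification (Theorem~\ref{th:complete}). For each $d\ge4$, dominance is complete for the fast-growing class $\FF_{d-1}$, and for unbounded $d$ it is Ackermann-complete. The lower bounds hold for satisfiable nets. Consequently, with numbers written in unary, dominance has a polynomial reduction to CI-nets exactly when $d\le3$. For satisfiability no sufficient $M$ can be computed, since the problem is undecidable with four goods (Theorem~\ref{th:sat}).

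The closest earlier results concern lossy counter machines, whose losses play the role of monotonicity. Their reachability problem is Ackermann-complete \cite{Urq,Sch10,FFSS}, and Schmitz \cite{Sch19} proved it $\FF_d$-complete for $d\ge3$ counters. A net on $d$ goods can be simulated with $d$ counters, and the control state of a machine can be stored in two extra goods. For $d\ge5$, Schmitz's theorem therefore places dominance between $\FF_{d-2}$ and $\FF_d$, with no guarantee that the hard nets are satisfiable. We improve both ends of this range.

Our upper bound is a direct form of Schmitz's antichain argument. It saves a level because nets have no control states. Our lower bound follows the scheme of \cite{Urq,Sch10,Sch19}: compute a large number, use it as the budget of a simulation, and invert the computation. The new ingredient is a potential that is strictly increasing in \emph{every} good, including the one that holds the control state. It lets a single good hold that state although the good can be lost, and it also yields satisfiability. Our undecidability proof adapts the budget technique used for structural termination and looping of lossy machines \cite{Mayr,Cheat} to four goods.

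Section~\ref{sec:back} gives the background and Section~\ref{sec:log} the smaller reduction. Section~\ref{sec:upper} shows how to choose $M$. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Background: nets and fast-growing classes}\label{sec:back}

A \emph{CI-net} is a finite set of statements $S^+,S^-:S_1\vartriangleright S_2$, where the four sets of goods are pairwise disjoint and $S_1,S_2\neq\emptyset$. Such a statement gives the \emph{CI flips} $S'\cup S^+\cup S_1\flip S'\cup S^+\cup S_2$, for every $S'$ disjoint from the four sets. Passing to a proper subset is a \emph{$\supset$ flip}. A CI-net is satisfiable iff its flips form no cycle. Dominance, which is reachability by flips, is PSPACE-complete \cite{BEL}.

We write multi-sets on $d$ goods as vectors in $\N^d$, ordered componentwise. The \emph{size} $|y|$ is the sum of the components of $y$. A precondition in \cite{DH} is a conjunction of comparisons ($\ge$, $\le$, $=$) between multiplicities and constants. After discarding statements with contradictory preconditions, the definition takes the following form.

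\begin{definition}[$\pci$-nets]
A \emph{statement} is a tuple $(l,h,p,q)$ with $l\in\N^d$, $l\le h\in(\N\cup\{\infty\})^d$, and $p,q\in\N^d$ non-zero with disjoint supports. Its \emph{CI flips} are $z+p\flip z+q$ for $z\in\N^d$ with $l\le z\le h$. The \emph{$\supset$ flips} are $y\flip y'$ for $y'\le y$, $y'\ne y$. A \emph{$\pci$-net}, or just \emph{net}, is a finite set $\cin$ of statements. We write $a\seq b$ if a non-empty sequence of flips leads from $a$ to $b$, and $a\seq_M b$ if there is such a sequence with all members $\le M$.
\end{definition}

A net is satisfiable iff its flips form no cycle, and in that case $\seq$ is the induced preference relation \cite{DH}. It is \emph{c-consistent} w.r.t.\ $M$ if $a\seq_M a$ holds for no $a$. The \emph{dominance} problem asks, given $\cin$ and $a\ne b$, whether $a\seq b$. Throughout, $c\ge1$ denotes an upper bound on $|l|+|p|+|q|$ over the statements of the net.

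A \emph{rule} adds a fixed vector $\delta$ to any member $y$ of a product of intervals, subject to $y+\delta\ge0$. Every statement is a rule. Conversely, a rule whose $\delta$ has a positive and a negative component is a statement: take $p$ and $q$ to be the negative and positive parts of $\delta$, and translate the intervals by $-p$.

The fast-growing functions are
\[
F_0(x)=x+1,\qquad F_{k+1}(x)=F_k^{\,x+1}(x),\qquad F_\omega(x)=F_{x+1}(x),
\]
where exponents denote iteration. In particular $F_2(x)=2^{x+1}(x+1)-1$. We use the classes of \cite{Sch16}. For $k\ge3$, call a function \emph{$k$-small} if it is computable in time bounded by a fixed iterate of $F_{k-1}$. The class $\FF_k$ consists of the problems decidable in time $F_k(g(n))$ for some $k$-small $g$, and hardness refers to $k$-small many-one reductions. The class $\FF_3$, also called \textsc{Tower}, contains non-elementary problems. The class $\FF_\omega$, or \textsc{Ackermann}, is defined likewise from $F_\omega$ and primitive recursive functions. Every elementary function is bounded by a fixed iterate of $F_2$, and the definitions give
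\begin{equation}\label{eq:absorb}
F_2^{\,\kappa}(F_k(m))\le F_k(m+\kappa)\qquad(k\ge3).
\end{equation}

\section{A smaller reduction of confined reasoning to CI-nets}\label{sec:log}

The next theorem has the conclusions of Corollaries 3 and 4 of \cite{DH}, with logarithmically many goods in place of $|M|$. The proof uses the standard device of representing a bit by two goods.

\begin{theorem}\label{th:log}
Let $\cin$ be a net on $d$ goods and $M\in\N^d$. Put $k=\sum_o\lceil\log_2(M(o)+2)\rceil$ and $t=|\cin|+d$. There are a CI-net $\mathcal C$, with $2k+O(\log(2tk))$ goods and $O(tk)$ statements, and a map $y\mapsto\overline y$ from multi-sets $y\le M$ to sets of its goods, such that:
\begin{enumerate}
\item $a\seq_M b$ in $\cin$ iff $\overline a\seq\overline b$ in $\mathcal C$;
\item $\cin$ is c-consistent w.r.t.\ $M$ iff $\mathcal C$ is satisfiable.
\end{enumerate}
Both $\mathcal C$ and the map are computable in polynomial time when all numbers are given in binary.
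\end{theorem}

\begin{proof}
Take one rule for each statement and, for each good, the rule that drops one copy of it. Shrink their intervals so that source and target are both $\le M$, and discard rules that become empty. The transitive closure of these at most $t$ rules is $\seq_M$.

Consider the following finite program, whose $k$ data bits hold a multi-set in binary. In its \emph{idle} state it chooses a rule. It then visits the data bits once each, good by good, least significant bit first. It compares the old multiplicity with the two ends of the rule's interval while overwriting it by the new multiplicity, using addition modulo the relevant power of $2$. If the old value turns out to lie outside the interval, the program blocks. After the last bit it becomes idle again. The control state records the rule, the position, a carry and two comparison results, so there are $O(tk)$ control states. Every step changes the control state, and every cycle visits the idle state. The paths between consecutive idle configurations are exactly the rule applications.

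Encode the control state in binary too, and give each data or control bit $\beta$ two goods $\beta_0,\beta_1$. A step reads all control bits and at most one data bit, and changes some of the bits it reads. We turn it into a CI-statement. If it reads $\beta=e$ and leaves $\beta$ unchanged, put $\beta_e$ in $S^+$ and $\beta_{1-e}$ in $S^-$. If it changes $\beta$ from $e$ to $1-e$, put $\beta_e$ in $S_1$ and $\beta_{1-e}$ in $S_2$. Let $\overline y$ be the set representing the idle configuration with data $y$.

All CI flips preserve cardinality, and all sets $\overline y$ have the same cardinality. So no $\supset$ flip occurs on a cycle or between $\overline a$ and $\overline b$. This proves (1), and shows that a confined cycle of $\cin$ gives a cycle of $\mathcal C$.

Conversely, take a cycle of $\mathcal C$. A bit for which both goods or neither are present is never read or changed on it. Giving all such bits the value $0$ produces a cycle of the program. That cycle visits the idle state, so it yields a confined cycle of $\cin$.
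\end{proof}

\section{Choosing the confining multi-set}\label{sec:upper}

\subsection{Backward chains}

We start from the backward analysis of well-structured systems \cite{ACJT}. For a statement $\sigma=(l,h,p,q)$ and $y\in\N^d$, let $z=\max(l,y-q)$, taken componentwise. Define $\pre_\sigma(y)=z+p$ if $z\le h$, and leave it undefined otherwise. Then:
\begin{itemize}
\item $\pre_\sigma(y)$ is the least source of a $\sigma$-flip with target $\ge y$, and it is defined whenever such a flip exists;
\item this least flip has source and target of size at most $|y|+c$;
\item if $y'\le y$ and $\pre_\sigma(y)$ is defined, then $\pre_\sigma(y')$ is defined and is $\le\pre_\sigma(y)$.
\end{itemize}

A \emph{chain} for $(a,b)$ is a sequence $b=y_0,y_1,\dots,y_\ell\le a$ in which each $y_{i+1}$ equals $\pre_\sigma(y_i)$ for some $\sigma\in\cin$. A sequence is \emph{bad} if there are no $i<j$ with $y_i\le y_j$.

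\begin{lemma}\label{lem:chain}
For $a\ne b$ we have $a\seq b$ iff there is a bad chain for $(a,b)$. Such a chain gives a flip sequence in which every member other than $a$ has size at most $\max_i|y_i|+c$.
\end{lemma}

\begin{proof}
Read a flip sequence from $b$ backwards, applying $\pre_\sigma$ at each $\sigma$-flip and doing nothing at $\supset$ flips. The vector obtained always lies below the current member of the sequence, so we get a chain. A shortest chain is bad. Indeed, if $y_i\le y_j$ with $i<j$, the statements used after $y_j$ can be applied from $y_i$ instead.

Conversely, given a chain, go from $a$ to $y_\ell$ by a $\supset$ flip, perform the least flip to a multi-set $\ge y_{\ell-1}$, go to $y_{\ell-1}$ by a $\supset$ flip, and so on. Steps that change nothing are omitted.
\end{proof}

\begin{example}\label{ex:net}
Example 2 of \cite{DH} is a net on four goods. Its statements, with $\infty$ omitted, are
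\begin{align*}
\sigma_1&:\ (1,0,0,0)\vartriangleright(0,6,6,6),\\
\sigma_2&:\ (0,1,0,0)\vartriangleright(0,0,3,3)\quad\text{if }z_1\ge1,\\
\sigma_3&:\ (0,0,3,0)\vartriangleright(0,0,0,3)\quad\text{if }z_1\ge3\text{ and }z_2\le2,
\end{align*}
where each line displays $p\vartriangleright q$. Applying $\pre_{\sigma_3}$ and then $\pre_{\sigma_2}$ gives the chain $(3,2,0,5)$, $(3,2,3,2)$, $(3,3,0,0)$. Hence $(3,3,0,0)\seq(3,2,0,5)$.
\end{example}

\subsection{A bound for all nets}

Define $G_0(x)=x+c$ and $G_{k+1}(x)=G_k^{\,x+1}(x)$. These functions are increasing, and $x<G_k(x)\le G_{k+1}(x)$. We have
\begin{equation}\label{eq:G12}
G_1(x)=(c+1)(x+1)-1,\qquad G_2(x)=(c+1)^{x+1}(x+1)-1.
\end{equation}
Moreover,
\begin{equation}\label{eq:comm}
G_i\circ G_j\le G_j\circ G_i\qquad(i\le j).
\end{equation}
This is trivial for $j=i$. If it holds for $j$, then $G_i(G_j^{\,x+1}(x))\le G_j^{\,x+1}(G_i(x))\le G_{j+1}(G_i(x))$, so it holds for $j+1$.

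\begin{lemma}\label{lem:bad}
Let $y_0,\dots,y_\ell$ be a bad sequence in $\N^d$ with $|y_0|\le x$ and $|y_{i+1}|\le|y_i|+c$. Then $|y_i|+c\le G_{d-1}(x)$ for all $i$.
\end{lemma}

\begin{proof}
Following \cite{Sch19}, we pass to an antichain. Let $z_0,\dots,z_e$ be the members whose size exceeds that of all earlier members. They are pairwise incomparable: a later one is not above an earlier one by badness, and not below it by size. Also $|z_i|\le x_i$, where $x_i=x+ic$. It suffices to prove $x_{e+1}\le G_{d-1}(x)$.

A \emph{flat of dimension $j$} is a subset of $\N^d$ obtained by fixing $d-j$ coordinates. For a list $\mathcal L$ of flats of positive dimension, let $H_{\mathcal L}$ be the function that applies $G_{j-1}$ once for each flat of dimension $j$, in increasing order of dimension. We construct lists $\mathcal L_0,\dots,\mathcal L_{e+1}$, starting with $\mathcal L_0=(\N^d)$, such that $\mathcal L_i$ covers $z_i,\dots,z_e$ and
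\begin{equation}\label{eq:step}
H_{\mathcal L_{i+1}}(x_{i+1})\le H_{\mathcal L_i}(x_i).
\end{equation}
Then $x_{e+1}\le H_{\mathcal L_{e+1}}(x_{e+1})\le H_{\mathcal L_0}(x)=G_{d-1}(x)$, as required.

Choose a flat of $\mathcal L_i$ that contains $z_i$, and let $j$ be its dimension. If $j=1$, the flat is totally ordered and contains no other member of the antichain. Delete it. Since $x_{i+1}=G_0(x_i)$, equality holds in \eqref{eq:step}.

If $j\ge2$, every later member of the antichain in this flat is smaller than $z_i$ in some free coordinate. Replace the flat by the flats that fix one free coordinate $o$ to a value below $z_i(o)$. There are at most $|z_i|\le x_i$ of them, each of dimension $j-1$. Let $L$ be the part of $H_{\mathcal L_i}$ contributed by flats of dimension less than $j$. It is a composition of functions among $G_0,\dots,G_{j-2}$. By \eqref{eq:comm}, $L\circ G_0\le L\circ G_{j-2}\le G_{j-2}\circ L$, and so
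\[
G_{j-2}^{\,x_i}\bigl(L(G_0(x_i))\bigr)\le G_{j-2}^{\,x_i+1}(L(x_i))\le G_{j-1}(L(x_i)).
\]
Applying the functions of the remaining flats to both sides gives \eqref{eq:step}.
\end{proof}

Lemmas~\ref{lem:chain} and~\ref{lem:bad} together give the multi-set that \cite{DH} asks for.

\begin{theorem}\label{th:upper}
Let $\cin$ be a net on $d$ goods and $a\neq b$. Put $M(o)=\max\bigl(a(o),G_{d-1}(|b|)\bigr)$ for every good $o$. Then $a\seq b$ iff $a\seq_M b$.
\end{theorem}

The bound does not depend on the number of statements. For finitely many queries one takes the componentwise maximum of their multi-sets.

\begin{corollary}\label{cor:three}
Dominance reduces in polynomial time to dominance in CI-nets for nets on two goods, and also for nets on three goods if $b$ is written in unary. All other numbers may be in binary. Satisfiable nets are mapped to satisfiable CI-nets.
\end{corollary}

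\begin{proof}
By \eqref{eq:G12}, the multi-set of Theorem~\ref{th:upper} has polynomially many bits. Apply Theorem~\ref{th:log}.
\end{proof}

For larger $d$ we compare $G_k$ with $F_k$.

\begin{lemma}\label{lem:GF}
If $k\ge3$ and $x\ge c$, then $G_k(x)\le F_k(2x+1)$.
\end{lemma}

\begin{proof}
Put $\phi(x)=2x+1$ and $X=x+1$. For $x\ge c$ we have
\[
\phi(G_2(x))+1\le2X^{X+1}\le2^{2X4^X}\le F_2^{\,2}(\phi(x))+1.
\]
Iterating gives $\phi(G_3(x))\le F_2^{\,2x+2}(2x+1)=F_3(\phi(x))$. If $\phi\circ G_k\le F_k\circ\phi$ on arguments $\ge c$, then $\phi(G_{k+1}(x))\le F_k^{\,x+1}(\phi(x))\le F_{k+1}(\phi(x))$. The lemma follows by induction.
\end{proof}

\subsection{Preconditions without upper bounds}

If all preconditions use only $\ge$, a net is a Petri net with losses. The usual linear algebra for Petri nets \cite{Murata} then gives a much smaller $M$, for any number of goods.

\begin{propn}\label{pr:price}
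Suppose that all preconditions of $\cin$ use only $\ge$. Then $\cin$ is satisfiable iff there is a vector $w$ of positive integers with $w\cdot p>w\cdot q$ for all statements. This can be decided in polynomial time. For satisfiable nets of this kind, dominance reduces to CI-nets in polynomial time, with all numbers in binary.
\end{propn}

\begin{proof}
If $w$ exists, every flip decreases $w\cdot y$. So there is no cycle, and all multiplicities reachable from $a$ are at most $w\cdot a$. If $w$ does not exist, Farkas' lemma gives integers $\lambda_\sigma\ge0$, not all zero, with $\sum_\sigma\lambda_\sigma(q_\sigma-p_\sigma)\ge0$. From a sufficiently large multi-set we can apply each $\sigma$ exactly $\lambda_\sigma$ times and return to the start, using a $\supset$ flip if necessary. Linear programming finds $w$ in polynomial time when it exists, so Theorem~\ref{th:log} gives the last claim.
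\end{proof}

\section{Limits of the reduction}\label{sec:lower}

\subsection{An acyclic counter machine}

Satisfiability forbids cycles through \emph{any} multi-set, including those that encode no reachable configuration. We therefore need counter machines without any cycles. A \emph{machine} here has states $0,\dots,K-1$, two counters $u,v$, and finitely many transitions. Each transition has a source and a target state and applies a rule to $(u,v)$.

\begin{lemma}\label{lem:machine}
Fix a Turing machine $\mathcal T$. There is an increasing elementary function $E$ such that, from each input $\xi$, one can construct in elementary time a machine with the following properties.
\begin{enumerate}
\item[(a)] Its graph of configurations $(i,u,v)$ has no cycle.
\item[(b)] If some path leads from state $K-1$ to state $0$, then $\mathcal T$ accepts $\xi$.
\item[(c)] If $\mathcal T$ accepts $\xi$ in $T$ steps and $U\ge E(T+|\xi|)$, then there is a path from $(K-1,U,0)$ to $(0,U+K-1,0)$ on which $i+u+v\le U+K-1$.
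\end{enumerate}
\end{lemma}

\begin{proof}
Take a three-register Minsky machine that starts with empty registers and simulates $\mathcal T$ on $\xi$ with elementary slowdown \cite{Minsky}. We use Minsky's prime encoding with an extra prime as a clock. Register contents $\rho_1,\rho_2,\rho_3$ after $\tau$ instructions are represented by $u=2^{\rho_1}3^{\rho_2}5^{\rho_3}7^\tau$ and $v=0$.

A \emph{gadget} $(\alpha,\beta,\gamma,\gamma')$ leads from one instruction state to another through two fresh states. It is entered when $u\ge1$ and $v=0$. The first fresh state has a loop adding $(-\alpha,1)$. It can be left for the second when $u=\gamma$, by adding $\gamma'-\gamma$ to $u$. The second has a loop adding $(\beta,-1)$, and can be left when $v=0$. The complete traversals thus map $u=\alpha e+\gamma\ge1$ to $\beta e+\gamma'$, for $e\in\N$.

For the register with prime $\pi$, an increment uses the gadget $(1,7\pi,0,0)$ and a decrement uses $(\pi,7,0,0)$. A successful zero test uses the gadgets $(\pi,7\pi,\gamma,7\gamma)$ for $0<\gamma<\pi$. Each traversal simulates its instruction faithfully and raises the exponent of $7$ in $u$ by one.

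Let $K-1$ be a new state with a loop decrementing $u$, and a transition to the first instruction when $u=1$ and $v=0$. Let $0$ be the accepting state, whose only outgoing transition is a loop incrementing $u$. Property (b) follows. So does (c), since $u+v\le35^\tau$ during the simulation of the first $\tau$ instructions.

For (a), every state has at most one loop, and that loop has non-zero effect. So a cycle cannot stay in one state. Any other cycle consists of complete gadget traversals, which the exponent of $7$ rules out.
\end{proof}

We represent such a machine by \emph{simulation rules} on four goods $s,u,v,g$. A transition from $i$ to $i'$ requires $s=i$, sets $s$ to $i'$, tests and updates $u,v$, and changes $g$ so that the total size stays the same. By (a) its effect is non-zero. It therefore has components of both signs and is a statement.

\subsection{Satisfiability}

\begin{theorem}\label{th:sat}
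Satisfiability is $\Pi^0_1$-complete for nets on four goods, and decidable for nets on two goods. In particular, no algorithm computes from each net on four goods an $M$ such that c-consistency w.r.t.\ $M$ implies satisfiability.
\end{theorem}

\begin{proof}
Cycles can be enumerated, so satisfiability is in $\Pi^0_1$. For hardness, let $\mathcal T$ accept a $\Sigma^0_1$-complete set. Take the simulation rules for input $\xi$. Add a \emph{return rule} that requires $s=0$, adds $K-1$ to $s$ and subtracts $K-1$ from $u$.

If $\mathcal T$ accepts, (c) and the return rule give a cycle through $(K-1,U,0,0)$. Conversely, all rules preserve size, so a cycle has no $\supset$ flip. By (a) it uses the return rule. Between consecutive uses it follows a path of the machine from state $K-1$ to state $0$, so $\mathcal T$ accepts by (b). The last assertion follows because c-consistency is decidable.

Now let $d=2$, and take a cycle with the fewest CI flips. The sources of these flips are pairwise incomparable. Indeed, if two of them satisfy $y\le y'$, the arc from $y$ to $y'$ can be closed to a cycle with fewer CI flips.

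Call a statement \emph{capped} if some $h(o)$ is finite. Let $C\geq0$ bound all finite values $h(o)+p(o)$. The source of a capped flip has a coordinate $\le C$, and an antichain in $\N^2$ has at most $2(C+1)$ such points.

Let $R$ be the reflexive transitive closure of the uncapped flips and the $\supset$ flips. These form a two-dimensional vector addition system with states: subtract $l+p$, then add $l+q$. The reachability relation of such a system is effectively definable in Presburger arithmetic \cite{LS}. A cycle exists iff there is one made of $j$ CI flips, each followed by an $R$-step, for some $1\le j\le2(C+1)$. This is a Presburger sentence, and hence decidable.
\end{proof}

\subsection{A strictly increasing potential}

Fix $d\ge3$, put $r=d-2$, and fix integers $n\ge2$ and $K\ge1$. Define
\[
f_0(u)=u+n,\qquad f_{j+1}(u)=f_j^{\,u+3}(1),\qquad B=f_r^{\,n}(1).
\]
Each $f_j$ is strictly increasing and satisfies $f_j(u)\ge u+2$. Also $f_j(2m)\ge2F_j(m)$. This is clear for $j=0$, and inductively
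\[
f_{j+1}(2m)=f_j^{\,m+1}\bigl(f_j^{\,m+2}(1)\bigr)\ge f_j^{\,m+1}(2m)\ge2F_{j+1}(m).
\]
Since also $f_1(u)\ge nu$, we obtain
\begin{equation}\label{eq:B}
B\ge n^n\ \text{ if }d=3,\qquad B=f_{r+1}(2m)\ge F_{d-1}(m)\ \text{ if }n=2m+3.
\end{equation}

The $d$ goods are $s,x,m_0,\dots,m_{r-1}$, and we use their names for their multiplicities. Values $s<K$ are reserved for machine states. A value $s\ge K$ is written uniquely as
\[
s=K+2\bigl((r+1)m_r+j\bigr)+\varepsilon,\qquad m_r\in\N,\quad 0\le j\le r,\quad\varepsilon\in\{0,1\}.
\]
We call $j$ the \emph{mode}. The multi-set is \emph{forward} if $\varepsilon=0$ and \emph{backward} if $\varepsilon=1$. Note that $m_r$ is not a good: it is stored in $s$.

Write $\Sigma_j=x+m_0+\dots+m_{j-1}$, and put
\begin{align*}
\Psi_0(x)&=f_r^{m_r}\circ\dots\circ f_0^{m_0}(x),\\
\Psi_j(x)&=f_r^{m_r}\circ\dots\circ f_j^{m_j}\circ f_{j-1}^{\,\Sigma_j+1}(1)\qquad(1\le j\le r).
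\end{align*}
The dependence on $m_0,\dots,m_r$ is left implicit. The \emph{potential} $\Phi:\N^d\to\mathbb Z$ is
\[
\Phi=\begin{cases}s+\Sigma_r-K&\text{if }s<K,\\ \Psi_j(x+\varepsilon)&\text{if }s\ge K.\end{cases}
\]

\begin{lemma}\label{lem:mono}
$\Phi$ is strictly increasing in each of the $d$ goods.
\end{lemma}

\begin{proof}
For $x,m_0,\dots,m_{r-1}$ this follows from the properties of the $f_j$. Now increase $s$ by one. The claim is clear if $s$ stays below $K$, or if $\varepsilon$ changes from $0$ to $1$. The step from $K-1$ to $K$ is covered by $\Sigma_r-1<\Psi_0(x)$. In the remaining steps $\varepsilon$ changes from $1$ to $0$. There are three cases.

\emph{The mode changes from $0$ to $1$.} The old and new potentials result from applying $f_r^{m_r}\circ\dots\circ f_0^{m_0}$ to $x+1$ and to $f_0^{\,x+1}(1)$, respectively. The second number is larger.

\emph{The mode changes from $j$ to $j+1$, where $1\le j<r$.} As $\Sigma_{j+1}=m_j+\Sigma_j$, the two potentials result from applying $f_r^{m_r}\circ\dots\circ f_j^{m_j}$ to the two ends of
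\[
f_{j-1}^{\,\Sigma_j+2}(1)<f_j(\Sigma_j)\le f_j^{\,\Sigma_j+1}(1).
\]

\emph{The mode changes from $r$ to $0$, and $m_r$ becomes $m_r+1$.} The two potentials result from applying $f_r^{m_r}$ to the two ends of
\[
f_{r-1}^{\,\Sigma_r+2}(1)<f_r(\Sigma_r)\le f_r\bigl(f_{r-1}^{m_{r-1}}\circ\dots\circ f_0^{m_0}(x)\bigr).\qedhere
\]
\end{proof}

It follows that every $\supset$ flip lowers $\Phi$, and that the level sets of $\Phi$ are finite. It also follows that a rule with non-zero effect that preserves $\Phi$ has components of both signs, and so is a statement.

\subsection{The hard nets}

Let $\mathcal A$ be either a machine from Lemma~\ref{lem:machine}, in which case we require $d\ge4$, or the \emph{trivial machine} with $K=1$ and no transitions. The net $\cin(d,n,\mathcal A)$ has three groups of rules.

\paragraph{Forward rules.} These apply to forward multi-sets with $x\ge1$ and $m_r\le n$. Each line of the table stands for one rule for every admissible value of $s$, and $j$ ranges over $1,\dots,r$.

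\begin{center}
\begin{tabular}{lclll}
\toprule
rule & mode & condition & update & new mode\\
\midrule
R0 & $0$ & $m_0\ge1$ & $m_0-1$, \ $x+n$ & $0$\\
R1$_j$ & $0$ & $m_0=\dots=m_{j-1}=0$, \ $m_j\ge1$ & $m_j-1$, \ $x+2$ & $j$\\
R2$_j$ & $j$ & $x\ge2$ & $x-1$, \ $m_{j-1}+1$ & $j$\\
R3$_j$ & $j$ & $x=1$, \ $m_0=\dots=m_{j-2}=0$ & $m_{j-1}+2$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Their targets are again forward and have $x\ge1$.

\paragraph{Backward rules.} Let $\theta$ be the vector that adds one copy of $s$ and removes one copy of $x$. For each forward rule, with flips $y\flip y'$, we include the rule with flips $y'+\theta\flip y+\theta$.

\paragraph{Middle rules.} We include the simulation rules of $\mathcal A$, with $(u,v,g)=(x,m_0,m_1)$. We also include two rules that require $m_0=\dots=m_{r-1}=0$:
\begin{itemize}
\item the \emph{entry} rule, for $s=K$ and $x\ge1$, subtracts $1$ from $s$ and adds $1$ to $x$;
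\item the \emph{exit} rule, for $s=0$ and $x\ge K+1$, adds $K+1$ to $s$ and subtracts $K+1$ from $x$.
\end{itemize}

Let $a$ be the forward multi-set with mode $0$, $m_r=n$, $x=1$ and $m_0=\dots=m_{r-1}=0$. Let $b=a+\theta$. Then $\Phi(a)=\Phi(b)=B$.

\begin{lemma}\label{lem:satnet}
All these rules preserve $\Phi$, and they form a satisfiable net.
\end{lemma}

\begin{proof}
The four kinds of forward rule preserve $\Phi$ for the following reasons.
\begin{itemize}
\item R0 uses $f_0^{m_0}(x)=f_0^{m_0-1}(x+n)$.
\item R1$_j$ uses $f_j(x)=f_{j-1}^{\,(x+2)+1}(1)$.
\item R2$_j$ leaves $\Sigma_j$ unchanged.
\item At R3$_j$ we have $\Sigma_j+1=m_{j-1}+2$. So the innermost term is $f_{j-1}^{\,m_{j-1}+2}(1)$ both before and after.
\end{itemize}
Backward rules preserve $\Phi$ because $\Phi(y+\theta)=\Phi(y)$ for forward $y$ with $x\ge1$. Middle rules preserve size, and $\Phi(y)=|y|-K$ at each of their sources and targets. All rules have non-zero effect, so they are statements.

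By Lemma~\ref{lem:mono}, a cycle has no $\supset$ flip. The rules can only lead from forward multi-sets to those with $s<K$, and from there to backward ones. So a cycle uses only forward rules, only simulation rules, or only backward rules. The second case is excluded by (a), or by the absence of transitions. The third reduces to the first by reversal.

Suppose that there is a forward cycle, and let $j$ be the largest mode on it. Only rules applied in mode $j+1$ increase $m_j$, so no rule on the cycle decreases $m_j$. If $j=0$, this excludes R0, the only rule available. If $j\ge1$, it excludes R1$_j$, the only way to enter mode $j$. The cycle then stays in mode $j$ and uses only R2$_j$, which decreases $x$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:run}
Every flip sequence from $a$ to $b$ passes through a multi-set with $x=B$, and contains a path of $\mathcal A$ from state $K-1$ to state $0$. Conversely, $a\seq b$ holds if $\mathcal A$ is trivial, or if $\mathcal T$ accepts $\xi$ in $T$ steps and $B\ge E(T+|\xi|)$.
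\end{lemma}

\begin{proof}
Since $\Phi(a)=\Phi(b)$, a sequence from $a$ to $b$ has no $\supset$ flip. It must therefore use the entry rule, then only simulation rules, and then the exit rule. At the source of the entry rule, $x=\Phi=B$. This proves the first claim.

For the converse, apply forward rules from $a$ for as long as possible. This ends, because there are no cycles and the level set of $\Phi$ is finite. Throughout, $x\ge1$, and in a mode $j\ge1$ we have $m_0=\dots=m_{j-2}=0$. So in such a mode R2$_j$ or R3$_j$ applies. In mode $0$, the least index of a non-zero $m_i$ determines an applicable rule. The process therefore stops at the multi-set $y^*$ with $s=K$, $m_0=\dots=m_{r-1}=0$ and $x=B$.

The entry rule leads to $s=K-1$ and $x=B+1$. By (c) with $U=B+1$, simulation rules lead on to $s=0$ and $x=B+K$, with all other goods absent. For the trivial machine we are there already. The exit rule now gives $y^*+\theta$, and the backward rules retrace the forward sequence to $a+\theta=b$.
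\end{proof}

\subsection{Tight bounds for dominance}

Consider all nets on $d$ goods with $c\le n$, and all pairs $a\ne b$ of size at most $n$ with $a\seq b$. Let $\mu_d(n)$ be the least $\mu$ such that $a\seq_Mb$ holds in all these cases, where $M$ has $\mu$ copies of every good.

\begin{theorem}\label{th:mu}
We have $\mu_3(n)=2^{\Theta(n\log n)}$, and $\mu_d(n)=F_{d-1}(\Theta(n))$ for every fixed $d\ge4$. The lower bounds hold already for satisfiable nets.
\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} gives $\mu_d(n)\le G_{d-1}(n)$, with $G$ defined from $c=n$. This is less than $(n+1)^{n+2}$ for $d=3$ by \eqref{eq:G12}, and at most $F_{d-1}(2n+1)$ for $d\ge4$ by Lemma~\ref{lem:GF}.

For the lower bounds, take $\cin(d,n,\mathcal A)$ with $\mathcal A$ trivial. For fixed $d$, the numbers $c$, $|a|$ and $|b|$ are $O(n)$. The net is satisfiable by Lemma~\ref{lem:satnet}. By Lemma~\ref{lem:run}, $a\seq b$ holds, and $a\seq_Mb$ requires $M(x)\ge B$. Now use \eqref{eq:B}.
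\end{proof}

\begin{theorem}\label{th:complete}
For every fixed $d\ge4$, dominance in nets on $d$ goods is $\FF_{d-1}$-complete. When $d$ is part of the input, it is $\FF_\omega$-complete. The upper bounds hold for all nets with numbers in binary. The lower bounds hold for satisfiable nets with numbers in unary.
\end{theorem}

\begin{proof}
For membership we may assume $d\ge4$. Put $n=\max(c,|b|)$ and search through all bad sequences obtained from $b$ by the maps $\pre_\sigma$, as justified by Lemma~\ref{lem:chain}. Their members are distinct and, by Lemmas~\ref{lem:bad} and~\ref{lem:GF}, have size at most $F_{d-1}(2n+1)$. The search therefore takes time elementary in this number and the input length. By \eqref{eq:absorb} the problem is in $\FF_{d-1}$ for fixed $d$, and in $\FF_\omega$ in general.

For hardness put $k=d-1\ge3$. Let $\mathcal T$ decide a language in time $F_k(g(|\xi|))$, where $g$ is $k$-small. Given $\xi$, put $m=\max(g(|\xi|),|\xi|)$. The running time $T$ satisfies $T+|\xi|\le2F_k(m)$. By \eqref{eq:absorb} there is a constant $\kappa$, depending only on $E$, with
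\[
E(T+|\xi|)\le F_k(m+\kappa).
\]
Choose $n=2(m+\kappa)+3$, and let $\mathcal A$ be the machine of Lemma~\ref{lem:machine}. Then $B\ge E(T+|\xi|)$ by \eqref{eq:B}. The net $\cin(d,n,\mathcal A)$ is satisfiable by Lemma~\ref{lem:satnet}. By Lemma~\ref{lem:run} and property (b), $a\seq b$ iff $\mathcal T$ accepts $\xi$. The net and the query can be written in unary in time polynomial in $d$, $n$ and the unary size of $\mathcal A$. So the reduction is $k$-small.

For a language decided in time $F_\omega(g(|\xi|))$, with $g$ primitive recursive, define $m$ in the same way and take $k=m+3$ and $d=k+1$. The running time is again at most $F_k(m)$, and the same construction is a primitive recursive reduction.
\end{proof}

\begin{corollary}
Fix the number $d$ of goods and write numbers in unary. Dominance in satisfiable $\pci$-nets reduces in polynomial time to dominance in CI-nets iff $d\le3$. For $d\ge4$ there is not even an elementary reduction.
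\end{corollary}

\begin{proof}
For $d\le3$ use Corollary~\ref{cor:three}. For $d\ge4$ the problem is $\FF_3$-hard, and hence not elementary, whereas dominance in CI-nets is in PSPACE.
\end{proof}

\section{Conclusion \& future work}\label{sec:conc}

The reduction of Diller and Hunter can be made logarithmic in the confining multi-set, and that multi-set can be computed for every dominance query. The cost of dropping confinement is governed by the number of goods. From four goods on, each further good adds exactly one level of the fast-growing hierarchy. For satisfiability, no computable choice of the multi-set suffices once there are four goods. Satisfiable nets whose preconditions use only lower bounds avoid this growth, and their satisfiability can be recognised in polynomial time.

Two questions remain, both about three goods. We have not determined whether satisfiability is decidable in that case. Nor do we know whether the polynomial reduction of Corollary~\ref{cor:three} survives when the dominated multi-set is written in binary.

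\begin{thebibliography}{99}

\bibitem{ACJT} P.~A. Abdulla, K.~\v{C}er\=ans, B.~Jonsson and Y.-K. Tsay. Algorithmic analysis of programs with well quasi-ordered domains. \emph{Information and Computation} 160, 2000.

\bibitem{CP} C.~Boutilier, R.~I. Brafman, C.~Domshlak, H.~H. Hoos and D.~Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. \emph{JAIR} 21, 2004.

\bibitem{BEL} S.~Bouveret, U.~Endriss and J.~Lang. Conditional importance networks: A graphical language for representing ordinal, monotonic preferences over sets of goods. In \emph{IJCAI}, 2009.

\bibitem{DH} M.~Diller and A.~Hunter. Encoding monotonic multi-set preferences using CI-nets: preliminary report. arXiv:1611.02885, 2016. A workshop version appeared at BTW 2017.

\bibitem{FFSS} D.~Figueira, S.~Figueira, S.~Schmitz and Ph.~Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. In \emph{LICS}, 2011.

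\bibitem{LS} J.~Leroux and G.~Sutre. On flatness for 2-dimensional vector addition systems with states. In \emph{CONCUR}, 2004.

\bibitem{Mayr} R.~Mayr. Undecidable problems in unreliable computations. \emph{Theoretical Computer Science} 297:337--354, 2003.

\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Murata} T.~Murata. Petri nets: Properties, analysis and applications. \emph{Proceedings of the IEEE} 77(4), 1989.

\bibitem{Sch16} S.~Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Transactions on Computation Theory} 8(1), 2016. arXiv:1312.5686.

\bibitem{Sch19} S.~Schmitz. The parametric complexity of lossy counter machines. In \emph{ICALP}, LIPIcs 132, 129:1--129:15, 2019.

\bibitem{Cheat} Ph.~Schnoebelen. Lossy counter machines decidability cheat sheet. In \emph{Reachability Problems}, 2010.

\bibitem{Sch10} Ph.~Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In \emph{MFCS}, 2010.

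\bibitem{Urq} A.~Urquhart. The complexity of decision procedures in relevance logic II. \emph{Journal of Symbolic Logic} 64(4), 1999.

\end{thebibliography}

\end{document}
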